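# A short proof of asymptotic normality for robust Bernstein regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semmar, Fetitah, Attouch, Khardani and Almanjahie introduced a regression M-estimator with Bernstein weights and stated its asymptotic normality. We give a short, self-contained proof of that theorem for independent, identically distributed data, at a fixed interior or boundary point where the design density is positive. The score is bounded, monotone and Lipschitz, with nonzero conditional mean derivative. The smoothness conditions and the conditions on the polynomial order are no stronger than the original ones, and the estimator is understood, as in the original proofs, as a root of the estimating equation. A central limit theorem for one bounded sum yields existence, consistency and both limit laws. A separate argument shows that the root is unique with probability tending to one.

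**Keywords:** robust regression; Bernstein polynomial; M-estimator; monotone score; asymptotic normality

**Mathematics Subject Classification:** 62G05, 62G20, 62G35

## 1. Introduction

Nonparametric regression describes how the location of a response $Y$ varies with a covariate $X$. A local average of the responses can be moved arbitrarily far by one outlier. The M-estimators of Huber [1] limit this effect by passing the residuals through a bounded score. Their kernel versions were studied by Collomb and Härdle [2], Härdle and Tsybakov [3], and Boente and Fraiman [4], among others.

When $X$ takes values in $[0,1]$, Bernstein polynomials provide weights that stay inside the support. Vitale [5] used them to estimate a density, and Babu et al. [6] and Leblanc [7] developed the asymptotic theory. Slaoui and Jmaei [8] studied the corresponding estimator of the conditional mean. Semmar et al. [9] then combined these weights with a robust score. Their main result, [9, Theorem 3.3], asserts that the estimator exists, is unique with high probability, and is asymptotically normal.

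The proof in [9], the only one we know, passes through ten lemmas, two propositions and a consistency theorem. It expands a ratio of two random sums and computes their variances and covariance. It then linearizes the estimating equation and controls a derivative at a random intermediate point.

Our contribution is a proof that needs none of these steps. By monotonicity, the estimator lies to the left or right of a deterministic point according to the sign of a single sum. Two immediate inequalities for the weight function $K$,
$$K\le m,\qquad K^2\le m\int_0^1K^2,$$
where $m$ is the number of cells, localize the variance of that sum and give Lindeberg's condition. No estimate of individual binomial probabilities is required, and interior and boundary points are handled together.

Several ingredients are borrowed. The reduction to the sign of a sum is Huber's [1], and Hjort and Pollard [10] develop the related convexity method. Our bias calculation is the classical Voronovskaya argument for Kantorovich polynomials. It appears in the same "binomial plus uniform" form in Fathallah [11, Appendix A], for density estimation. Parseval's formula was applied to sums of squared Bernstein polynomials by Gavrea and Ivan [12] (see also Raşa [13]), and the asymptotic value of these sums is known [6, 7]. We reprove what we use. Uniqueness is stated in [9] without proof, and we have not seen our argument for it elsewhere.

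Section 2 defines the estimator, Section 3 states the assumptions and results, and Section 4 concludes. The proofs are in the Appendix.

## 2. The robust Bernstein estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with density $g$ on $[0,1]\times\mathbb R$. For a bounded monotone score $\rho$, put
$$f(s)=\int g(s,y)\,dy,\qquad r(s,t)=\mathbb E[\rho(Y-t)\mid X=s],$$
so that $f(s)r(s,t)=\int\rho(y-t)g(s,y)\,dy$. Throughout, $x\in[0,1]$ is fixed, $f(x)>0$, and the parameter $\theta_x$ is a solution of $r(x,\theta_x)=0$.

For an integer $m=m_n$, define the step function
$$K(s)=m\binom{m-1}{k}x^k(1-x)^{m-1-k}\quad\text{for } s\in\Big(\frac km,\frac{k+1}m\Big],\quad 0\le k<m.$$
The estimator of $r(x,t)$ in [9] is $\widehat r_n(x,t)=N_n(t)/f_n(x)$, where
$$N_n(t)=\frac1n\sum_{i=1}^nK(X_i)\rho(Y_i-t),\qquad f_n(x)=\frac1n\sum_{i=1}^nK(X_i).$$
The robust estimator $\widehat\theta_x$ is any measurably chosen solution of
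$$N_n(t)=0,\tag{2.1}$$
and is set to $0$ if there is none. If $f_n(x)=0$, then $N_n$ vanishes identically. Hence, whenever (2.1) has exactly one solution, $\widehat r_n(x,\cdot)$ is well defined and $\widehat\theta_x$ is its only zero.

Our notation is
$$\Gamma=\mathbb E[\rho'(Y-\theta_x)\mid X=x],\qquad v=\operatorname{Var}[\rho(Y-\theta_x)\mid X=x],$$
$$\Delta(x)=\frac12\left\{x(1-x)\frac{\partial^2r}{\partial s^2}(x,\theta_x)+\Big[1-2x+2x(1-x)\frac{f'(x)}{f(x)}\Big]\frac{\partial r}{\partial s}(x,\theta_x)\right\},$$
$$\psi(x)=(4\pi x(1-x))^{-1/2},\qquad \kappa=\int_0^1K(s)^2\,ds,\qquad a_n=\sqrt{\kappa/n}.$$
Derivatives at $0$ and $1$ are one-sided, and $|A|$ is the Lebesgue measure of a set $A$.

**Remark 2.1.** In [9, Section 2], $\theta_x$ and $\widehat\theta_x$ are introduced as minimizers. Under the assumptions of that paper $r(x,\cdot)$ is monotone on $\mathbb R$, so it has no unique minimizer. The proofs in [9, Sections A.2 and A.5] use $r(x,\theta_x)=\widehat r_n(x,\widehat\theta_x)=0$, which is the definition adopted here.

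## 3. Assumptions and main results

We work under four conditions.

**A1:** $m\ge2$, $m\to\infty$ and $m/n\to0$.

**A2:** For every $y$, the function $g(\cdot,y)$ is continuous at $x$. The density $f$ is bounded and continuous at $x$.

**A3:** The score $\rho$ is bounded, monotone and Lipschitz.

**A4:** The functions $f$ and $r(\cdot,\theta_x)$ are twice differentiable at $x$.

All four follow from Assumptions (H1)–(H7) of [9]. Indeed, (A1) is (H1), (A2) follows from (H2) and the case $q=0$ of (H3), (A3) follows from (H5), and (A4) follows from (H6). Under (A3), $\rho'$ exists almost everywhere and is bounded, so $\Gamma$ is well defined.

**Proposition 3.1.** *Assume (A1)–(A4) and $\Gamma\ne0$. For every deterministic sequence $\delta_n\to0$,*
$$N_n(\theta_x+\delta_n)=f(x)\Big(\frac{\Delta(x)}m-\Gamma\delta_n\Big)+o\Big(\frac1m+|\delta_n|\Big)+a_nZ_n,\tag{3.1}$$
*where the $o$-term is deterministic and $Z_n\xrightarrow{\mathcal D}\mathcal N(0,f(x)v)$.*

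**Theorem 3.1.** *Assume (A1)–(A4) and $\Gamma\neq0$. Then (2.1) has exactly one solution with probability tending to one, and $\widehat\theta_x\to\theta_x$ in probability. Moreover:*

*i) If $x\in(0,1)$ and $nm^{-5/2}\to c\in[0,\infty)$, then*
$$n^{1/2}m^{-1/4}(\widehat\theta_x-\theta_x)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\sqrt c\,\Delta(x)}{\Gamma},\ \frac{v\,\psi(x)}{f(x)\Gamma^2}\right).$$

*ii) If $x\in\{0,1\}$ and $nm^{-3}\to c\in[0,\infty)$, then*
$$\sqrt{\frac nm}\,(\widehat\theta_x-\theta_x)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\sqrt c\,\Delta(x)}{\Gamma},\ \frac{v}{f(x)\Gamma^2}\right).$$

**Remark 3.1.** This contains [9, Theorem 3.3], with two misprints corrected as in the proof given in [9, Section A.5].

First, the rate conditions are printed there with limit $0$, although $c$ appears in the conclusions. We allow every finite $c\ge0$, and $c=0$ gives the centered limits of [9, Corollary 3.1].

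Second, part ii) is printed with $[0,1]$ in place of $\{0,1\}$. It cannot hold at an interior point, where the left-hand side tends to zero in probability while $v>0$; see the end of Section A.2.

**Remark 3.2.** The Lyapunov bound in [9, Lemma A.7] tends to zero only when $m=o(n^{2/3})$, and the proof of [9, Lemma A.10] uses uniform continuity of $\rho'$. Neither condition is a hypothesis of the theorem, and neither is needed here.

## 4. Conclusions

For a bounded monotone Lipschitz score, under (A1)–(A4) and $\Gamma\ne0$, the pointwise limit laws of the robust Bernstein estimator follow from the single expansion (3.1). Interior and boundary points differ only in the size of $\kappa$. The argument needs no moment condition on $Y$. It also covers Huber's score $\rho(u)=\max(-1,\min(u,1))$, which the differentiability assumption of [9] excludes.

## A. Appendix

After translating $Y$, we may assume $\theta_x=0$. Replacing $\rho$ by $-\rho$ changes the signs of $N_n$, $\Delta(x)$ and $\Gamma$ and leaves the assertions unchanged. We therefore take $\rho$ nondecreasing. Then $\Gamma>0$, and $N_n$ is continuous and nonincreasing.

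We also have $v=\mathbb E[\rho(Y)^2\mid X=x]>0$. Otherwise the conditional density of $Y$ would be carried by the interval $\{\rho=0\}$, on which $\rho'=0$ almost everywhere, and this would give $\Gamma=0$.

The function $K$ is the density of $U=(B+V)/m$, where $B$ is binomial with parameters $(m-1,x)$ and $V$ is independent of $B$ and uniform on $[0,1]$. Since $K$ is constant on cells of length $1/m$, integrating $K$ and $K^2$ over one cell gives
$$K\le m,\qquad K^2\le m\kappa.\tag{A.1}$$

**Lemma A.1.** *As $m\to\infty$, we have $\mathbb E(U-x)^2\le1/m$ and*
$$\mathbb E(U-x)=\frac{1-2x}{2m},\qquad \mathbb E(U-x)^2=\frac{x(1-x)}m+O(m^{-2}),\qquad \mathbb E(U-x)^4=O(m^{-2}).$$
*Moreover, $\kappa=m$ for $x\in\{0,1\}$, and $\kappa\sim\psi(x)\sqrt m$ for $x\in(0,1)$. In particular, under (A1), $\kappa\to\infty$ and $a_n\to0$.*

*Proof.* Write $m(U-x)=(B-\mathbb EB)+(V-x)$. The moment estimates follow from $\operatorname{Var}B=(m-1)x(1-x)$, $\mathbb E(B-\mathbb EB)^4\le3m^2$ and $|V-x|\le1$.

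At an endpoint, $K$ equals $m$ on one cell and $0$ elsewhere, so $\kappa=m$. At an interior point, Parseval's formula and the substitution $u=z/\sqrt m$ give
$$\frac{\kappa}{\sqrt m}=\frac{\sqrt m}{2\pi}\int_{-\pi}^{\pi}|1-x+xe^{iu}|^{2(m-1)}du=\frac1{2\pi}\int_{|z|\le\pi\sqrt m}\Big(1-4x(1-x)\sin^2\frac z{2\sqrt m}\Big)^{m-1}dz.$$
The last integrand tends to $e^{-x(1-x)z^2}$. It is at most $e^{-2x(1-x)z^2/\pi^2}$, because $|\sin(u/2)|\ge|u|/\pi$ on $[-\pi,\pi]$ and $m\ge2$. By dominated convergence, $\kappa/\sqrt m\to\psi(x)$. □

**Lemma A.2.** *Assume (A2), and let $p_n$ be probability densities on $[0,1]$ with $\int(s-x)^2p_n(s)\,ds\to0$. Then $\int p_n(s)g(s,\cdot)\,ds\to g(x,\cdot)$ in $L^1(\mathbb R)$. Consequently, if the measurable functions $\phi_n$ are uniformly bounded and $\phi_n\to\phi$ almost everywhere, then*
$$\mathbb E[p_n(X)\phi_n(Y)]\to f(x)\,\mathbb E[\phi(Y)\mid X=x].$$

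*Proof.* The function $\omega(s)=\int|g(s,y)-g(x,y)|\,dy$ is bounded by $2\sup f$. As $s\to x$, the nonnegative functions $g(s,\cdot)$ converge pointwise to $g(x,\cdot)$, and their integrals converge to $f(x)$. Hence $\omega(s)\to0$ by Scheffé's lemma. The $L^1$ distance in question is at most $\int p_n\omega$, which tends to zero by Chebyshev's inequality. The last assertion then follows by dominated convergence. □

### A.1. Proof of Proposition 3.1

*The mean.* Write $\rho(y-\delta_n)=\rho(y)-\delta_n\phi_n(y)$, taking $\phi_n=\rho'$ if $\delta_n=0$. By (A3), the $\phi_n$ are uniformly bounded and tend to $\rho'$ almost everywhere. With $h(s)=f(s)r(s,0)$, Lemma A.2 for $p_n=K$ gives
$$\mathbb EN_n(\delta_n)=\mathbb Eh(U)-\delta_n\mathbb E[K(X)\phi_n(Y)]=\mathbb Eh(U)-\delta_n\big(f(x)\Gamma+o(1)\big).$$

The function $h$ is bounded, twice differentiable at $x$, and zero at $x$. Thus, for every $\eta>0$, its second-order Taylor remainder at $x$ is bounded in absolute value on $[0,1]$ by $\eta(s-x)^2+C_\eta(s-x)^4$, for some constant $C_\eta$. By Lemma A.1,
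$$\mathbb Eh(U)=\frac{(1-2x)h'(x)+x(1-x)h''(x)}{2m}+o(m^{-1})=\frac{f(x)\Delta(x)}m+o(m^{-1}).$$
The second equality uses $h'=f\,\partial_sr$ and $h''=f\,\partial_s^2r+2f'\partial_sr$ at $x$, which hold because $r(x,0)=0$. This gives the deterministic part of (3.1).

*The fluctuation.* We have
$$Z_n:=\frac{N_n(\delta_n)-\mathbb EN_n(\delta_n)}{a_n}=\sum_{i=1}^n(\xi_{ni}-\mathbb E\xi_{ni}),\qquad \xi_{ni}=\frac{K(X_i)\rho(Y_i-\delta_n)}{\sqrt{n\kappa}}.$$
By the first inequality in (A.1), the probability density $p_n=K^2/\kappa$ satisfies
$$\int(s-x)^2p_n(s)\,ds\le\frac m\kappa\,\mathbb E(U-x)^2\le\frac1\kappa\to0.$$
Since $\mathbb EN_n(\delta_n)\to0$, Lemma A.2 yields
$$n\operatorname{Var}\xi_{n1}=\mathbb E[p_n(X)\rho(Y-\delta_n)^2]-\frac{(\mathbb EN_n(\delta_n))^2}{\kappa}\to f(x)v.$$
By the second inequality in (A.1), $|\xi_{ni}|\le\|\rho\|_\infty\sqrt{m/n}\to0$. The summands are independent and uniformly small, so Lindeberg's condition holds and $Z_n\xrightarrow{\mathcal D}\mathcal N(0,f(x)v)$. □

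### A.2. Proof of Theorem 3.1: existence, consistency and normality

Take any positive $\varepsilon_n\to0$ with $a_n+1/m=o(\varepsilon_n)$, for example $\varepsilon_n=(a_n+1/m)^{1/2}$. By (3.1), $N_n(\pm\varepsilon_n)/\varepsilon_n\to\mp f(x)\Gamma$ in probability. Since $N_n$ is continuous and nonincreasing,
$$\mathbb P\big(N_n\text{ has a zero, and all its zeros lie in }(-\varepsilon_n,\varepsilon_n)\big)\to1.\tag{A.2}$$
This proves existence and consistency.

Put $(b_n,\lambda)=(m^{1/4}n^{-1/2},\psi(x))$ in case i), and $(b_n,\lambda)=(\sqrt{m/n},1)$ in case ii). In both cases $b_n\to0$, $a_n/b_n\to\sqrt\lambda$ and $1/(mb_n)\to\sqrt c$. For fixed $z\in\mathbb R$, (3.1) with $\delta_n=zb_n$ gives
$$\frac{N_n(zb_n)}{b_n}\xrightarrow{\mathcal D}\mathcal N\Big(f(x)\big(\sqrt c\,\Delta(x)-\Gamma z\big),\ \lambda f(x)v\Big).$$
Whenever $N_n$ has a zero, monotonicity gives
$$N_n(zb_n)<0\ \Longrightarrow\ \widehat\theta_x\le zb_n\ \Longrightarrow\ N_n(zb_n)\le0.$$
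The limit law has no atom at zero, because $v>0$. With $\Phi$ the standard normal distribution function, we obtain
$$\mathbb P(\widehat\theta_x/b_n\le z)\to\Phi\left(\frac{\Gamma z-\sqrt c\,\Delta(x)}{\sqrt{\lambda v/f(x)}}\right).$$
This proves i) and ii). □

To justify Remark 3.1, let $x\in(0,1)$ and $nm^{-3}\to0$. Then $\varepsilon_n=\eta\sqrt{m/n}$ is admissible in (A.2) for every $\eta>0$, so $\sqrt{n/m}\,\widehat\theta_x\to0$ in probability.

### A.3. Proof of Theorem 3.1: uniqueness

If $\rho$ is strictly increasing, uniqueness is immediate from (A.2). In general, $\rho$ may be constant on many intervals. We show that a second zero forces one suitably chosen observation into a small set. Let $E_n$ be the event that $N_n$ has two distinct zeros in $T_n=[-\varepsilon_n,\varepsilon_n]$. By (A.2), it suffices to prove that $\mathbb P(E_n)\to0$.

*Choosing the observation.* Put $\gamma=g(x,\cdot)$ and $F=\{\rho'=0\}$, and fix $\eta\in(0,1/2)$. Since $\Gamma>0$, the set $\{\gamma>0\}\setminus F$ has positive measure. By Lebesgue's differentiation theorem, it contains a point $y_0$ such that a short interval $J$ centered at $y_0$ satisfies
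$$|F\cap J|\le\eta|J|,\qquad \int_J|\gamma-\gamma(y_0)|\le\eta\,\gamma(y_0)|J|.$$

Let $I_n$ be a cell whose closure contains $x$. On $I_n$, the function $K$ equals a constant $w>0$. Lemma A.2 with $p_n=m\mathbb I_{I_n}$ shows that $m\,\mathbb P((X,Y)\in I_n\times J)\to\int_J\gamma>0$ and that, uniformly over Borel sets $A$,
$$\mathbb P\big(Y\in A\mid(X,Y)\in I_n\times J\big)=\frac{\int_{A\cap J}\gamma}{\int_J\gamma}+o(1)\le2\Big(\frac{|A|}{|J|}+\eta\Big)+o(1).\tag{A.3}$$

As $n/m\to\infty$, some observation falls in $I_n\times J$ with probability tending to one. Condition on the index $j$ of the first such observation and on all observations with index $i\ne j$. Then $Y_j$ has the conditional law in (A.3), and (2.1) reads
$$\rho(Y_j-t)=G(t),\qquad G(t)=-\frac1w\sum_{i\ne j}K(X_i)\rho(Y_i-t),$$
where $G$ is now a fixed nondecreasing function.

*The exceptional set.* Let $D$ be the countable set of values that $\rho$ takes on some interval of positive length on which it is constant. For $d\in D$, put
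$$P_d=\{u\in J+T_n:\rho(u)=d\},\qquad Q_d=\{t\in T_n:G(t)=d\}.$$
On $E_n$, the nonincreasing function $\rho(Y_j-\cdot)$ and the nondecreasing function $G$ agree at two points of $T_n$. Both are therefore constant between those points, with a common value $d\in D$. For $t$ between them, $Y_j=(Y_j-t)+t$ belongs to
$$A=\bigcup_{d\in D}(P_d+Q_d).$$
Each of the families $(P_d)$ and $(Q_d)$ consists of disjoint, possibly empty, intervals, and the interior of each $P_d$ lies in $F$. Hence
$$|A|\le\sum_{d\in D}\big(|P_d|+|Q_d|\big)\le|F\cap(J+T_n)|+|T_n|\le\eta|J|+4\varepsilon_n.$$
The set $A$ does not depend on $Y_j$, so (A.3) gives $\limsup_n\mathbb P(E_n)\le4\eta$. Letting $\eta\to0$ completes the proof. □
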